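# Maximal Nearest Trees Contain the Buneman Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $L_\infty$-nearest tree to a distance matrix $d$ is a tree metric that minimizes the largest error. Suppose $d$ lies within $\delta$ of a binary tree whose shortest internal edge has weight $x$. Nearest trees are guaranteed to have the right topology only for $\delta<x/4$, whereas simple quartet methods tolerate $\delta<x/2$. We ask whether the stronger guarantee must be paid for with a worse fit, and show that it costs nothing. Every entrywise maximal nearest tree contains the Buneman tree of $d$. Such a tree is therefore correct for $\delta<x/2$, and in that range it can be computed in polynomial time. For every fixed ratio $\delta/x>1/2$, the problem is NP-hard even if the true tree is supplied. The proof also characterizes the Buneman tree of a metric as the common part of the maximal tree metrics below it.

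## 1 Introduction

A distance-based method for building evolutionary trees can be judged by how well its output fits the input, or by how much noise it tolerates before it returns a wrong topology. For the $L_\infty$ norm, both questions have long been studied. Agarwala *et al.* [1] proved that finding a nearest tree is NP-hard and gave a 3-approximation. For the second question, let the input be within $\delta$ of a binary model tree with shortest internal edge $x$. No method can be guaranteed correct beyond $\delta=x/2$, and several methods, including Neighbor-Joining, are correct whenever $\delta<x/2$ [2, 8].

Erdős, Steel, Székely and Warnow [7] compared the two criteria. They showed that an exact algorithm for the nearest tree is correct for $\delta<x/4$, while their *Naive Method*, which resolves each quartet by the four-point rule, is correct for $\delta<x/2$. They read this as evidence that the nearest tree approach is inherently limited. However, nearest trees are far from unique [4], and a guarantee for an unspecified exact algorithm has to cover the worst of them. This leaves a question that we have not seen asked: does the best fit ever *require* a wrong topology on an input that the Naive Method gets right?

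The closest earlier result is due to Gronau and Moran [10]. They gave a version of the 3-approximation whose output refines the Buneman tree [5], and which is therefore correct for $\delta<x/2$. So optimal tolerance to noise costs at most a factor 3 in fit. We reduce this factor to 1.

Call a nearest tree *maximal* if no other nearest tree is at least as large in every entry. Our results are as follows.

- For every input, every maximal nearest tree contains each edge of the Buneman tree, with at least its Buneman weight. In particular it has the model topology when $\delta<x/2$ (Theorem 8).
- If a matrix satisfies the triangle inequality, the Buneman weight of a split is exactly its least weight among the maximal tree metrics below the matrix (Theorem 7).
- The nearest tree problem can be solved exactly in polynomial time whenever the Naive Method returns a binary tree, and hence whenever $\delta<x/2$ (Theorem 9). The results of [7] give this for $\delta<x/4$. On general inputs, any approximation algorithm can be made to keep the Buneman tree with no loss in its ratio (Theorem 11).
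- Let $\epsilon$ be the error of a nearest tree, so that $\epsilon\le\delta$. If $3\delta+\epsilon<2x$, a maximal nearest tree misses at most one internal edge of the model tree, and it can be found in polynomial time *if the model topology is given* (Theorem 12). For any fixed bounds $0<\epsilon\le\delta$ with $3\delta+\epsilon>2x$, every nearest tree may miss a constant fraction of the edges, and the problem is NP-hard even with the model tree given (Theorem 13).

Fitting from below is a classical idea. There is a unique largest ultrametric below a given matrix, and Chepoi and Fichet [6] showed how such *subdominants* yield $L_\infty$ approximations. For tree metrics there is in general no largest element, so we work with all the maximal ones.

## 2 Basics

**Definition 1.** A *distance matrix* on the taxa $[n]$ is a symmetric non-negative matrix with zero diagonal. Inequalities between matrices are entrywise, and $L_\infty(d,d')=\max_{ij}|d_{ij}-d'_{ij}|$. A matrix $E$ is *additive* if it gives the path lengths between the taxa in a tree with non-negative edge weights. We write $\mathrm{opt}(d)$ for the least value of $L_\infty(d,E)$ over additive $E$, and call any minimizer a *nearest tree* to $d$.

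We regard the tree of $E$ as a metric space in which each edge is a segment and each taxon is a point. Edges of weight zero are contracted, so taxa may coincide or lie in the interior. For points $u,v$ we write $E(u,v)$ for their distance and $[u,v]$ for the path between them. The smallest subtree containing a set $A$ is $\langle A\rangle$. We use the *Helly property* of trees: finitely many subtrees that meet pairwise have a common point.

**Definition 2.** A *split* $S=A|B$ is a partition of $[n]$ into two non-empty sets. Its matrix $\chi_S$ has entry 1 on the pairs that $S$ separates and 0 elsewhere. Two splits are *compatible* if a side of one is contained in a side of the other.

The *weight* $w_E(S)$ of $S$ in an additive matrix $E$ is the distance between $\langle A\rangle$ and $\langle B\rangle$. This is the weight of the edge inducing $S$, or zero if there is no such edge, in which case $E$ *misses* $S$. We say that $E$ *admits* $S$ if some point lies on every path from $A$ to $B$.

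The *Buneman index* of $S$ in a distance matrix $d$ is
$$\beta_d(S)=\tfrac12\min\,\{d_{ab}+d_{a'b'}-d_{aa'}-d_{bb'}\ :\ a,a'\in A,\ b,b'\in B\},$$
where $a=a'$ and $b=b'$ are allowed. Put $\beta_d^+=\max(\beta_d,0)$.

We need the following classical facts.

**Theorem 3** (from [5]; see also [11]).

(i) *A distance matrix $E$ is additive if and only if $E_{ij}+E_{kl}\le\max(E_{ik}+E_{jl},\,E_{il}+E_{jk})$ for all $i,j,k,l$, not necessarily distinct.*

(ii) *If $E$ is additive, then $E=\sum_S w_E(S)\chi_S$ and $w_E=\beta_E^+$. A non-negative combination of the matrices of pairwise compatible splits is additive, and its coefficients are its weights.*

(iii) *A split that is compatible with all the splits of a binary tree is one of them.*

Three observations follow from the definitions. First, $|\beta_d(S)-\beta_{d'}(S)|\le 2L_\infty(d,d')$. Second, if $E$ admits $S$, then $\beta_E(S)\ge0$ by the triangle inequality. Third,
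$$\text{if }\beta_d(S)>0\text{ and }\beta_d(S')\ge0,\text{ then }S\text{ and }S'\text{ are compatible.}\tag{1}$$
Indeed, incompatible splits would induce $aa'|bb'$ and $ab|a'b'$ on some four taxa. This gives $d_{aa'}+d_{bb'}<d_{ab}+d_{a'b'}\le d_{aa'}+d_{bb'}$.

The splits of positive index are the *Buneman splits* of $d$. By (1), the matrix
$$\mathcal B(d)=\sum_S\beta^+_d(S)\chi_S$$
is additive. It is the *Buneman tree* of $d$. It can be computed in polynomial time by adding the taxa one at a time, since a Buneman split either isolates the new taxon or restricts to one of the fewer than $2n$ earlier Buneman splits. We say that an additive matrix $E$ *contains the Buneman tree* if $w_E(S)\ge\beta_d(S)$ for all $S$. In that case $E-\mathcal B(d)$ is additive.

The Naive Method of [7] returns a binary tree $T$ only if $d_{aa'}+d_{bb'}<d_{ab}+d_{a'b'}$ for all distinct taxa on which $T$ induces $aa'|bb'$. This is the only property of it that we use. It holds when $\delta<x/2$, and the tree $T$ with this property, if there is one, can be found in polynomial time [7].

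**Definition 4.** An additive matrix $E$ is *maximal below* a distance matrix $U$ if $E\le U$ and no additive $E'\ne E$ satisfies $E\le E'\le U$. We write $d+\epsilon$ for the matrix obtained by adding $\epsilon$ to the off-diagonal entries of $d$.

By compactness, every additive matrix below $U$ lies below a maximal one. A nearest tree to $d$ is maximal exactly when it is maximal below $d+\mathrm{opt}(d)$. For example, a nearest tree with the largest sum of entries is maximal.

Some rule for choosing among nearest trees is necessary. Consider a binary tree on seven leaves with matrix $D$. Let one edge have weight $x$, with three single leaves and one pair of cherries attached around it, and let all other edges be long. Form $D'$ by contracting that edge and lengthening its four neighbors by $x/4$. Then $L_\infty(D,D')=x/2$, and $D$ and $D'$ agree on the four leaves of the two cherries.

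Let $d$ be $(D+D')/2$, with $x/4$ added on one perfect matching between the two cherries and subtracted on the other. The two larger pairwise sums of this quartet differ by $x$, so $\mathrm{opt}(d)\ge x/4$ by Theorem 3(i). Both $D$ and $D'$ are at distance $x/4$ from $d$. Thus $D'$ is a nearest tree with the wrong topology, although $\delta=x/4$. It is not maximal, because the contracted edge can be put back with weight $x/2$.

## 3 Maximal Trees

### 3.1 Inserting one split

The first lemma inserts a split into a tree of arbitrary topology without decreasing any distance.

**Lemma 5.** *Let $E\le U$ be additive and let $S=A|B$. Suppose that*
$$E_{aa'}+E_{bb'}\le U_{ab}+U_{a'b'}\quad\text{for all distinct }a,a'\in A\text{ and distinct }b,b'\in B.\tag{2}$$
*Then there is an additive $E'$ with $E\le E'\le U$ that admits $S$. Moreover, $E'$ admits every split that is compatible with $S$ and admitted by $E$.*

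*Proof.* If $\langle A\rangle$ and $\langle B\rangle$ are disjoint, take $E'=E$. Assume that they meet. For $a\in A$ and $b\in B$, let
$$K_{ab}=\{c:\ E(a,c)+E(c,b)\le U_{ab}\}.$$
This is the set of points within distance $(U_{ab}-E_{ab})/2$ of $[a,b]$. It is a subtree, and it meets both $\langle A\rangle$ and $\langle B\rangle$.

Any two sets $K_{ab}$ and $K_{a'b'}$ meet. This is clear if the paths $[a,b]$ and $[a',b']$ meet. Otherwise the four taxa are distinct, and the distance $t$ between the paths satisfies $E_{aa'}+E_{bb'}=E_{ab}+E_{a'b'}+2t$. By (2),
$$t\le\tfrac12(U_{ab}-E_{ab})+\tfrac12(U_{a'b'}-E_{a'b'}),$$
so the two sets meet on the segment joining the paths.

By the Helly property, some point $c$ lies in $\langle A\rangle$, in $\langle B\rangle$ and in every $K_{ab}$. Take two copies of the tree and identify their two copies of $c$. Place the taxa of $A$ in the first copy and those of $B$ in the second. The resulting additive matrix $E'$ agrees with $E$ within $A$ and within $B$, and
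$$E_{ab}\le E'_{ab}=E(a,c)+E(c,b)\le U_{ab}.$$
Every path from $A$ to $B$ now passes through $c$.

Finally, let $A'|B'$ be compatible with $S$, say with $A'\subseteq A$. Suppose that $c'$ lies on all the paths from $A'$ to $B'$ in the old tree. For $a\in A'$, the points $y$ with $c'\in[a,y]$ form a subtree containing $B'$. This subtree contains $c$, because $c\in\langle B\rangle\subseteq\langle B'\rangle$. Hence the first copy of $c'$ lies on all the paths from $A'$ to $B'$ in the new tree. ∎

For rational data, $c$ can be found in polynomial time by intersecting intervals on each edge. If we take an endpoint of a non-empty intersection, the common denominator of the data at most doubles.

The second lemma shows that in a maximal tree, the weight of any split is held down by at most four taxa.

**Lemma 6.** *Let $E$ be maximal below $U$ and let $S=A|B$. There are $a,a'\in A$ and $b,b'\in B$, not necessarily distinct, with*
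$$E_{aa'}+E_{bb'}+2w_E(S)\ \ge\ U_{ab}+U_{a'b'}.$$

*Proof.* If (2) fails, we are done. Otherwise $E$ admits $S$, by Lemma 5 and maximality. Let $c$ lie on all the paths from $A$ to $B$. Then $[a,c]\cap[c,b]=\{c\}$ for all $a\in A$ and $b\in B$, so $\langle A\rangle$ and $\langle B\rangle$ share at most one point. The tree thus consists of $\langle A\rangle$, $\langle B\rangle$ and a bridge of length $w=w_E(S)\ge0$ from a point $u\in\langle A\rangle$ to a point $v\in\langle B\rangle$. In particular,
$$E_{ab}=E(a,u)+w+E(v,b).$$

Call a pair $(a,b)\in A\times B$ *tight* if $E_{ab}=U_{ab}$. Some pair is tight, since otherwise we could lengthen the bridge.

We claim that the $B$-ends of the tight pairs do not all lie in one component $C$ of $\langle B\rangle\setminus\{v\}$. If they did, we could move the end $v$ of the bridge a small distance $t$ into $C$ and lengthen the bridge by $t$. Distances from $A$ to the taxa in $C$ would be unchanged, and distances from $A$ to the other taxa of $B$ would grow by $2t$. Such other taxa exist because $v\in\langle B\rangle$, and none of them is in a tight pair. For small $t$ this contradicts maximality. The same claim holds for the $A$-ends and $\langle A\rangle\setminus\{u\}$.

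By the claim for $A$, there are tight pairs $(a_1,b_1)$ and $(a_2,b_2)$, possibly equal, with $u\in[a_1,a_2]$. Suppose $v\notin[b_1,b_2]$. Then $b_1$ and $b_2$ lie in one component $C$, and by the claim for $B$ there is a tight pair $(a_3,b_3)$ with $b_3\notin C$. Now $v$ lies on both $[b_1,b_3]$ and $[b_2,b_3]$, while $u$ lies on at least one of $[a_1,a_3]$ and $[a_2,a_3]$.

In every case we obtain tight pairs $(a,b)$ and $(a',b')$ with $u\in[a,a']$ and $v\in[b,b']$. For these pairs,
$$U_{ab}+U_{a'b'}=E_{ab}+E_{a'b'}=E_{aa'}+E_{bb'}+2w.\qquad∎$$

### 3.2 The Buneman tree as a consensus

**Theorem 7.** *Let $U$ be a distance matrix.*

(i) *Every additive matrix that is maximal below $U$ contains the Buneman tree of $U$.*

(ii) *If $U$ satisfies the triangle inequality, then for every split $S$,*
$$\beta^+_U(S)=\min\{w_E(S):\ E\text{ is maximal below }U\}.$$

*Proof.* (i) For the taxa given by Lemma 6, the bound $E\le U$ yields
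$$2w_E(S)\ge U_{ab}+U_{a'b'}-U_{aa'}-U_{bb'}\ge2\beta_U(S).$$

(ii) Let $a,a',b,b'$ attain the minimum that defines $\beta_U(S)$. Put $\Sigma_1=U_{aa'}+U_{bb'}$ and $\Sigma_2=U_{ab}+U_{a'b'}$. We first find an additive $F\le U$ on these taxa with
$$F_{aa'}+F_{bb'}\ge\min(\Sigma_1,\Sigma_2).\tag{3}$$
If there are at most three distinct taxa, take the restriction of $U$.

Otherwise, let $\gamma\ge0$ be the gap between the largest and the second largest of the three pairwise sums, and lower both terms of the largest sum by $\gamma/2$. The two largest sums are now equal, and (3) holds. Each triangle $ijk$ contains exactly one lowered pair, say $ij$. If $l$ is the fourth taxon, then
$$U_{ij}+U_{jk}-U_{ik}\ \ge\ U_{ij}+U_{kl}-U_{jl}-U_{ik}\ \ge\ \gamma,$$
and the same holds with $i$ and $j$ exchanged. So the triangle inequalities survive, and $F$ is additive by Theorem 3(i).

Now place the remaining taxa on the tree of $F$, one at a time, keeping $F\le U$. A new taxon $j$ must lie in the ball of radius $U_{ij}$ around each taxon $i$ already placed. These balls meet pairwise, because $F_{ii'}\le U_{ii'}\le U_{ij}+U_{ji'}$. By the Helly property they have a common point.

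Finally, let $E\ge F$ be maximal below $U$. By (3),
$$2\beta_E(S)\le E_{ab}+E_{a'b'}-E_{aa'}-E_{bb'}\le\Sigma_2-\min(\Sigma_1,\Sigma_2)=2\beta_U^+(S).$$
Hence $w_E(S)\le\beta^+_U(S)$, and part (i) gives equality. ∎

Part (i) applies to any fitting problem in which the tree must lie below a given matrix and larger distances are never worse. For example, a tree of least multiplicative distortion can be scaled to lie below $d$ and then raised to a maximal one. So some tree of least distortion also contains the Buneman tree.

## 4 Nearest Trees

### 4.1 Topology-invariant neighborhoods

We can now answer the question posed in the introduction.

**Theorem 8.** *Let $d$ be any distance matrix and let $E$ be a maximal nearest tree to $d$.*

(i) *$E$ contains the Buneman tree of $d$.*

(ii) *If $D$ is additive and $\delta=L_\infty(d,D)$, then $w_E(S)\ge w_D(S)-2\delta$ for every split $S$. In particular, if $D$ defines a binary tree $T$ with minimum internal edge weight $x$, and $\delta<x/2$, then $E$ has the topology of $T$.*

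(iii) *If the Naive Method returns a binary tree $T$ on input $d$, then $E$ is given by non-negative weights on the edges of $T$.*

*Proof.* The matrix $E$ is maximal below $U=d+\mathrm{opt}(d)$, and $\beta_U\ge\beta_d$. So (i) follows from Theorem 7(i).

For (ii) we may assume that $w_D(S)>0$. Then $w_E(S)\ge\beta_d(S)\ge\beta_D(S)-2\delta=w_D(S)-2\delta$.

For (iii), let $S$ be a split of $T$. For distinct taxa as in (2), we have
$$E_{aa'}+E_{bb'}\le U_{aa'}+U_{bb'}<U_{ab}+U_{a'b'}.$$
By Lemma 5 and maximality, $E$ admits $S$, so $\beta_E(S)\ge0$. By (1), every split of positive weight in $E$ is compatible with all the splits of $T$. By Theorem 3(iii), it is one of them. ∎

The radius $x/2$ in (ii) is the best possible for any method [2]. The gap between $x/4$ and $x/2$ found in [7] is thus due entirely to the choice among nearest trees.

### 4.2 Algorithms

For a fixed binary tree $T$, minimizing $L_\infty(d,E)$ over the non-negative edge weightings of $T$ is a linear program. So is maximizing the sum of the entries of $E$ subject to a bound on the error.

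Suppose we have a list of binary trees such that every maximal nearest tree is a weighting of one of them. The first program, run on each tree in the list, finds $\mathrm{opt}(d)$. The second then finds a nearest tree with the largest sum of entries, which is maximal.

**Theorem 9.** *Let $d$ be a rational distance matrix.*

(i) *If the Naive Method returns a binary tree, or if $d$ is at distance less than $x/2$ from a binary tree with minimum internal edge weight $x$, then a maximal nearest tree can be computed from $d$ in polynomial time.*

(ii) *If $d$ has $n-3-k$ Buneman splits with at least two taxa on each side, then a maximal nearest tree can be computed in time $(2k+1)!!$ times a polynomial in the input size.*

*Proof.* In (i), Theorem 8 gives a list consisting of one tree, found by the Naive Method or from the Buneman splits. In (ii), list the binary trees that have all the Buneman splits. In the tree with the taxa as leaves and these splits as edges, a vertex of degree $3+k_v$ has $(2k_v+1)!!$ resolutions, and $\sum_v k_v=k$. The list therefore has $\prod_v(2k_v+1)!!\le(2k+1)!!$ members. ∎

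To treat approximation algorithms, we subtract the Buneman tree from the input. The next lemma is a variant of Buneman's inequality $\mathcal B(d)\le d$ [5]. Bandelt and Dress [3] prove the analogous subtraction property for their isolation index.

**Lemma 10.** *The matrix $d'=d-\mathcal B(d)$ is a distance matrix, and $\beta_{d'}(S)\ge0$ for every Buneman split $S$ of $d$.*

*Proof.* Write $q_M(a,a';b,b')=M_{ab}+M_{a'b'}-M_{aa'}-M_{bb'}$. For $M=\chi_{S'}$, this equals 2 if $S'$ separates $\{a,a'\}$ from $\{b,b'\}$, and it is at most 0 otherwise. It therefore suffices to show that
$$q_d(a,a';b,b')\ge2\sum_{i=1}^m\beta_d(S_i)$$
for any distinct Buneman splits $S_i=A_i|B_i$, $1\le i\le m$, with $a,a'\in A_i$ and $b,b'\in B_i$.

For $m=1$ this is the definition. For $m\ge2$, compatibility lets us order the splits so that $A_1\subsetneq\dots\subsetneq A_m$. Choose $y\in A_2\setminus A_1$. Then
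$$q_d(a,a';b,b')=q_d(a,a';b,y)+q_d(y,a';b,b').$$
The first term is at least $2\beta_d(S_1)$, and induction applies to the second with $S_2,\dots,S_m$.

Taking $a=a'$ and $b=b'$ gives $d'_{ab}\ge0$ for every pair separated by a Buneman split. On the other pairs, $d'$ equals $d$. ∎

**Theorem 11.** *Any $\alpha$-approximation algorithm for the $L_\infty$-nearest tree problem can be turned into an $\alpha$-approximation algorithm whose output always contains the Buneman tree of the input. The new algorithm makes one call to the old one and otherwise runs in polynomial time.*

*Proof.* Let $d'=d-\mathcal B(d)$. If $E$ is a maximal nearest tree to $d$, then $E-\mathcal B(d)$ is additive by Theorem 8(i). Hence $\mathrm{opt}(d')\le\mathrm{opt}(d)$. Run the given algorithm on $d'$ to obtain an additive $F$ with error $\epsilon'=L_\infty(d',F)\le\alpha\,\mathrm{opt}(d)$.

Put $U=d'+\epsilon'$. By Lemma 10, each Buneman split of $d$ has non-negative index in $U$. It therefore satisfies (2) for every additive matrix below $U$. Starting from $F$, apply Lemma 5 to these splits in turn. There are fewer than $2n$ of them, so this takes polynomial time. They are pairwise compatible, so the final matrix $F'$ admits them all, and $F\le F'\le U$.

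By (1), each split of positive weight in $F'$ is compatible with every Buneman split of $d$. Thus $F'+\mathcal B(d)$ is additive and contains the Buneman tree. Its distance from $d$ is $L_\infty(d',F')\le\epsilon'$. ∎

### 4.3 Just outside the neighborhood

When $\delta\ge x/2$, edges of the model tree may be lost. How many are lost depends on how well the input can be fitted.

**Theorem 12.** *Let $D$ define a binary tree $T$ with minimum internal edge weight $x$. Let $\delta=L_\infty(d,D)$ and $\epsilon=\mathrm{opt}(d)$, and suppose that*
$$3\delta+\epsilon<2x.\tag{4}$$
*Then every maximal nearest tree misses at most one internal edge of $T$. If $d$ is rational and $T$ is given, a maximal nearest tree can be computed in polynomial time.*

*Proof.* Let $E$ be a maximal nearest tree. Put $U=d+\epsilon$, $\Delta=E-D$ and $V=U-D$. Off the diagonal,
$$|\Delta_{ij}|\le\delta+\epsilon,\qquad \Delta_{ij}\le V_{ij},\qquad V_{ij}\ge\epsilon-\delta.$$
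Deleting both endpoints of an internal edge of $T$ leaves four subtrees, whose leaf sets we call the *branches* at that edge.

*Claim.* Suppose $E$ misses an internal edge $e$, and let $Z$ be a branch at $e$. Then there are a taxon $p\notin Z$ and a taxon $q$ on the other side of $e$ from $Z$ such that $\Delta_{py}>0>\Delta_{qy}$ for all $y\in Z$.

To prove the claim, take the taxa $a,a',b,b'$ that Lemma 6 gives for the split of $e$. Let $\ell\ge x$ be the distance between the paths $[a,a']$ and $[b,b']$ in the tree of $D$. The inequality of Lemma 6 becomes
$$\Delta_{aa'}+\Delta_{bb'}\ \ge\ 2\ell+V_{ab}+V_{a'b'}\ \ge\ 2\ell+2\epsilon-2\delta.\tag{5}$$
If $a=a'$ or $b=b'$, the left side is at most $\delta+\epsilon$, so $3\delta-\epsilon\ge2x$. If two distinct taxa among the four share a branch, then $\ell\ge2x$, so $\delta\ge x$. Both conclusions contradict (4). Hence each branch contains exactly one of the four taxa.

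Inequality (5) is unchanged if we exchange primed and unprimed taxa, or exchange the two sides of $e$. So we may assume that $b'\in Z$. From (5) we get $\Delta_{bb'}\ge2x-2\delta+V_{a'b'}$, and therefore
$$\Delta_{bb'}-\Delta_{a'b'}\ge2x-2\delta\qquad\text{and}\qquad\Delta_{bb'}\ge2x-3\delta+\epsilon.\tag{6}$$

Let $y\in Z\setminus\{b'\}$. Then $T$ induces $a'b|b'y$, so
$$D_{bb'}+D_{a'y}=D_{a'b'}+D_{by}\ \ge\ D_{a'b}+D_{b'y}+2x.$$
The four-point condition for $E$ now gives
$$\Delta_{bb'}+\Delta_{a'y}\le\max(\Delta_{a'b'}+\Delta_{by},\ \Delta_{a'b}+\Delta_{b'y}-2x).$$
By (6), the left side is at least $2x-4\delta$. The second term of the maximum is at most $2\delta+2\epsilon-2x$, which is smaller by (4). So the first term bounds the left side, and
$$\Delta_{by}-\Delta_{a'y}\ \ge\ \Delta_{bb'}-\Delta_{a'b'}\ \ge\ 2x-2\delta\ >\ \delta+\epsilon.$$
This also holds for $y=b'$. Since $|\Delta_{ij}|\le\delta+\epsilon$, the claim follows with $p=b$ and $q=a'$.

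Now suppose that $E$ misses two internal edges $e_1$ and $e_2$. Let $A_2$ be the side of $e_2$ away from $e_1$, and let $Z_1$ be the branch at $e_1$ that contains $A_2$. The claim gives $p\notin Z_1$ with $\Delta_{py}>0$ for all $y\in Z_1$. Since $p\notin A_2$, the claim for the branch at $e_2$ containing $p$ gives $q\in A_2$ with $\Delta_{qp}<0$. But $q\in Z_1$, which is a contradiction.

It follows that $E$ is a weighting of $T$ or of one of its $2(n-3)$ neighbors under nearest neighbor interchange. The linear programs of Section 4.2 apply to this list. ∎

## 5 Lower bounds

Both conclusions of Theorem 12 fail as soon as inequality (4) is strictly reversed.

**Theorem 13.** *Fix rationals $x>0$ and $0<\epsilon\le\delta$ with $3\delta+\epsilon>2x$. Consider the pairs $(d,D)$ in which $D$ defines a binary tree $T$ with minimum internal edge weight $x$, $L_\infty(d,D)\le\delta$, and $\mathrm{opt}(d)\le\epsilon$.*

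(i) *There is a constant $\gamma>0$ such that, given such a pair, it is NP-hard to approximate $\mathrm{opt}(d)$ within a factor $1+\gamma$.*

(ii) *There is a constant $\kappa>0$, and there are such pairs with $n$ arbitrarily large, for which every nearest tree to $d$ misses at least $\kappa n$ internal edges of $T$.*

*In particular, taking $\epsilon=\delta$, both statements hold for every fixed rational $\delta>x/2$.*

*Proof.* Put $\theta=\delta/\epsilon\ge1$ and $h=(\theta+1)/2$. Rescale so that $2x=3\theta+1$. The hypothesis then says that $\epsilon>1$. Fix a rational $\eta\in(0,1)$ with $1+\eta\le\epsilon$, so that also $\theta+\eta\le\delta$. Let
$$m=\lceil h/\eta\rceil,\qquad M=10h,\qquad\gamma=\frac{\eta}{8m+18}.$$

We reduce from Set Splitting with sets of two or three elements, which is NP-complete [9]. The task is to 2-color the elements so that no set is monochromatic. We write each set as $\{i,j,k\}$, allowing $j=k$.

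Introduce a variable for each element, and two more variables $\top$ and $\bot$. For each set $\{i,j,k\}$, introduce two new variables $y,z$ and the four constraints
$$\top\le\max(i,y),\quad y\le\max(j,k),\quad\bot\ge\min(i,z),\quad z\ge\min(j,k).\tag{7}$$
We will encode the values of the variables as small changes in the depths of taxa.

**The taxa.** Each taxon is either *left* or *right*, with sign $\sigma_i=+1$ or $-1$ respectively. Each variable is a taxon. The variable $\bot$ is right and the others are left.

- A constraint $u\le\max(u',u'')$ gets a *triple* of new left taxa $(a,b,c)$, and *links* from $u$ to $a$, from $b$ to $u'$, and from $c$ to $u''$.
- A constraint $u\ge\min(u',u'')$ gets a triple of new right taxa $(a,b,c)$, and the same three links with their directions reversed.

A link is a directed path of $m$ or $m+1$ *steps* through new taxa. We choose its length so that it alternates between left and right.

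Give each taxon a number $t_i\in[-h,h]$. Variables have $t_i=0$. In each triple, $t_a=t_b=h$ and $t_c=-h$. Along each link, interpolate $\sigma_it_i$ linearly between its values at the two ends. For every step $i\to j$ we then have $|t_i+t_j|\le h/m\le\eta$.

**The input.** A *block* is a triple, or a taxon that belongs to no triple. Take any binary tree whose leaves are the blocks and which has an edge separating left from right. Attach the three taxa of each triple to the corresponding leaf, and give every edge weight $M$. Let $D^0$ be the resulting matrix, and let $o$ be the midpoint of the separating edge.

Set $d=D^0+s$, where the symmetric matrix $s$ is defined off the diagonal as follows.

| Pair | Entry of $s$ |
|---|---|
| $ab$ or $ac$ in a triple | $-1$ |
| $bc$ in a triple | $+1$ |
| a step $i\to j$ | $-\sigma_i$ |
| $\top\bot$ | $1+\eta$ |
| any other pair $ij$ | $(1-\eta)(t_i+t_j)/(2h)$ |

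All entries of $s$ have absolute value at most $1+\eta$. Hence $\mathrm{opt}(d)\le1+\eta\le\epsilon$.

**Deformations.** Suppose we are given a number $r_i$ for each taxon. Suppose also that for each triple we are given numbers $g\le g'$ and a chosen pair of its taxa. We deform the tree of $D^0$ as follows.

1. Lengthen the pendant edge of each taxon $i$ by $r_i$.
2. In each triple, lengthen the edge above the triple by $g/2$ and shorten its three pendant edges by $g/2$.
3. In each triple, merge the initial segments of length $(g'-g)/2$ of the two pendant edges of the chosen pair.

A distance between different blocks changes by $r_i+r_j$. Within a triple, the change is $r_i+r_j-g'$ for the chosen pair and $r_i+r_j-g$ for the other two pairs. In both deformations used below, no old edge changes by more than $3h$, so all old edges keep weight at least $7h>x$.

**The model tree.** Let $D$ be the deformation with $r=t$, $g=1-\theta$, $g'=2\theta+2$, and chosen pair $ab$ in every triple. Its tree $T$ is binary, and each new edge has weight $(g'-g)/2=x$.

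The entries of $D-d$ on the pairs $ab$, $ac$ and $bc$ of a triple are $-\theta$, $\theta$ and $\theta-2$. On steps and on $\top\bot$, their absolute value is at most $1+\eta$. On all other pairs it is at most $2h-(1-\eta)=\theta+\eta$. Hence $L_\infty(d,D)\le\theta+\eta\le\delta$, and $(d,D)$ is a pair of the required kind.

**A coloring gives $\mathrm{opt}(d)\le1$.** Give the elements the values $v_i=\pm\eta/2$ according to their colors. Set $v_\top=\eta/2$ and $v_\bot=-\eta/2$. For each set, let $v_y=\max(v_j,v_k)$ and $v_z=\min(v_j,v_k)$. These values satisfy (7). Give every taxon on a link the value of the variable at the end of that link, and put $r_i=\sigma_iv_i$.

Every triple, left or right, now satisfies $r_a\le\max(r_b,r_c)$. If $r_a\le r_b$, choose the pair $ab$ and set
$$g=r_b+r_c,\qquad g'=r_b+\max(r_a,r_c).$$
Otherwise do the same with $b$ and $c$ exchanged. The resulting deformation has the following errors.

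- In a triple, the distance $bc$ is unchanged, and the distances $ab$ and $ac$ change by amounts in $[-\eta,0]$. All three errors are at most 1.
- On a step, $r_i+r_j=0$, so the error is 1.
- On $\top\bot$, the change is $\eta$, so the error is 1.
- On any other pair, $|r_i+r_j|\le\eta$ and $|s_{ij}|\le1-\eta$, so the error is at most 1.

**If $\mathrm{opt}(d)\le1+\gamma$, there is a coloring.** Let $E$ be additive with $L_\infty(d,E)\le1+\gamma$. Then $L_\infty(D^0,E)\le4$, so the split between left and right has weight at least $M-8>0$ in $E$. Choose a point $o'$ on the corresponding edge, and define
$$r_i=E(i,o')-D^0(i,o),\qquad v_i=\sigma_ir_i.$$
For $i$ left and $j$ right, we have $E_{ij}-D^0_{ij}=v_i-v_j$. Comparing with $s$ gives
$$v_i\le v_j+\gamma\ \text{ for every step }i\to j,\qquad v_\top-v_\bot\ge\eta-\gamma.\tag{8}$$

In a triple, $E_{bc}\ge2M-\gamma$ and $E_{ab},E_{ac}\le2M+\gamma$. The three taxa are equally far from $o$ in $D^0$. The four-point condition
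$$E_{bc}+E(a,o')\le\max\bigl(E_{ac}+E(b,o'),\ E_{ab}+E(c,o')\bigr)$$
therefore gives $r_a\le\max(r_b,r_c)+2\gamma$. For a right triple this reads $v_a\ge\min(v_b,v_c)-2\gamma$.

Each link has at most $m+1$ steps. So the values $v$ satisfy every constraint in (7) up to an error $\lambda=(2m+4)\gamma$. For every set $\{i,j,k\}$ we obtain
$$\max(v_i,v_j,v_k)\ge v_\top-2\lambda,\qquad\min(v_i,v_j,v_k)\le v_\bot+2\lambda.$$
By (8) and the choice of $\gamma$, we have $v_\top-v_\bot\ge(8m+17)\gamma>4\lambda$. Color each element according to whether its value exceeds $(v_\top+v_\bot)/2$. Then no set is monochromatic. The construction takes polynomial time, so (i) follows.

**Missed edges.** Apply the construction to $N$ disjoint three-element sets. Then $n\le2+(17+12m)N$. A coloring exists, so every nearest tree $E$ has error at most 1. The inequalities just derived thus hold with $\gamma$ replaced by 0.

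Suppose that $E$ has the edge of $T$ that cuts off the pair $\{a,b\}$ of some triple. Then $E_{bc}+E(a,o')=E_{ac}+E(b,o')$, so $r_a\le r_b$. If this held for the triples of both $\top\le\max(i,y)$ and $\bot\ge\min(i,z)$, the links would give $v_\top\le v_i\le v_\bot$, contrary to (8). So $E$ misses at least one internal edge of $T$ for each of the $N$ sets, which proves (ii). ∎

Theorems 8, 9 and 13 show that $x/2$ is a threshold in two senses. It is the largest radius within which some nearest tree always has the model topology. Unless P = NP, it is also the largest radius within which a nearest tree can always be found in polynomial time.
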